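\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{A Short Proof that Two Announcements Cannot Solve the Russian Cards Problem When the Adversary Has Many Cards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Russian Cards Problem RCP($k;l$), two players with $k$ cards each must tell each other their hands in public, while a silent adversary with $l$ cards learns the owner of none of their cards. Cyriac and Murali Krishnan proved that one announcement never suffices, and that two do not suffice when $k\ge2$ and $l\ge 2k^2/\ln k$. We prove the second statement in the larger, already known, range $l\ge k$ by a single step: the adversary decodes the first announcement using $k$ of her own cards. The proof needs neither the original counting nor the intersection criterion used in other proofs. Two further short arguments treat longer protocols. For $k\ge2$ and $l\ge 2k^2/\ln k$, no deterministic protocol of any length is a solution. For $k\ge2$, every solution, deterministic or not, needs at least $1+l/(k-1)$ announcements.
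\vspace{0.5cm}

\textbf{Key words:} Russian cards problem, Public announcements, Communication complexity, Lower bound.
\end{abstract}

\section{Introduction}

A pack of $2k+l$ cards is dealt so that Anne and Bill receive $k$ cards each and Cath receives $l$. Anne and Bill wish to learn the deal by talking in front of Cath, without giving away the owner of any of their cards. The game is a small model of secure communication against an adversary with unlimited computing power.

Two announcements suffice for the classical case $k=3$, $l=1$ \cite{makar,dit}. Cyriac and Murali Krishnan \cite{ck} showed that one announcement is never enough, and that two are not enough if $k\ge2$ and $l\ge 2k^2/\ln k$. For the latter result they show that the hands compatible with the first announcement cover the pack. They then apply the pigeonhole principle and an estimate of binomial coefficients.

Sharper two-announcement bounds are known. Albert et al.\ \cite{albert} exclude all $l\ge k-1$. The shortest proofs we know rest on their intersection criterion: an announcement informs Bill exactly when any two distinct hands compatible with it share fewer than $k-l$ cards. Swanson and Stinson argue in this way \cite[Theorems 2.1 and 3.1, Corollary 2.2]{ss1}. They also state the impossibility whenever Cath has at least as many cards as Bill \cite[Theorem 7.2]{ss2}. The closest argument to ours is due to Rajsbaum \cite[Remarks 2 and 5]{raj}. He uses intersection sizes to describe the uncertainty of Bill and of Cath by two distance Johnson graphs, and compares their colorings. His Remark~2 also records that if a hand of Bill lies inside a hand of Cath, then her candidates for Anne's hand are among his.

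Our proof (Theorem~\ref{two}) shows that this inclusion, applied once, is all that is needed for $l\ge k$. It never compares two of Anne's hands, and it needs no intersection criterion, graph or count. The contribution here is the shortening of arguments that were already brief. The range is not new. Neither is the principle that a better informed eavesdropper can run the receiver's decoder, which is familiar from wiretap channels \cite{csk}.

Longer protocols can succeed where two announcements fail \cite{three,colour}, so we also give two bounds for them (Theorems~\ref{det} and~\ref{rounds}). We are not aware of earlier statements of these bounds, and the proof of Theorem~\ref{two} does not use them.

The next three sections fix the problem and its model. The bounds for one, two and arbitrarily many announcements follow in that order. No proof relies on a cited result.

\section{Russian Cards Problem (RCP)}

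Throughout, $k,l\ge1$ and $U$ is a set of $2k+l$ cards. A \emph{hand} is a $k$-element subset of $U$. A \emph{deal} is a pair $(A,B)$ of disjoint hands, held by Anne and Bill respectively. Cath holds the remaining set $C=U\setminus(A\cup B)$. Each player sees only his or her own cards.

RCP($k;l$) asks for a publicly known protocol with two properties, whatever the deal. At the end Anne and Bill must both know the deal, and Cath must not know the owner of any card of $A\cup B$. The original RCP is RCP($3;1$).

As in \cite{ck}, only Anne and Bill speak. Otherwise Cath could end the game by reading out her cards.

\section{Dynamic Epistemic Logic (DEL)}

The results of \cite{ck} are phrased in DEL, so we recall what that framework says about this game. The initial Kripke model has one state for each deal. Two states look alike to a player who holds the same cards in both. A player knows a fact if it holds in all states that look like the actual one.

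An announcement is an action with a precondition. Executing it keeps the states that satisfy the precondition and tags them with the action. Since announcements are public, all players can tell different tags apart. The speaker has the same options in all states that look alike to her. Hence whether she may make a given announcement depends only on her hand and the earlier announcements. This is the only restriction we place on what can be said.

\section{Problem Modeling}

We use the notion of protocol in \cite{colour}. A \emph{protocol with $r\ge1$ announcements} assigns a speaker, Anne or Bill, to each sequence of fewer than $r$ announcements. For each hand of that speaker it lists the announcements permitted next. The list is nonempty in every situation that can arise. A protocol that sometimes stops early is padded with a fixed dummy announcement.

The protocol is \emph{deterministic} if no list has more than one entry. The proofs in \cite{ck} assume this; we assume it only in Theorem~\ref{det}.

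For a sequence $t$ of announcements, let $\cA_t$ be the set of hands that permit all of Anne's announcements in $t$. Define $\cB_t$ likewise for Bill. By definition, an announcement of Bill does not change $\cA_t$, and one of Anne does not change $\cB_t$. The states that carry the tag $t$ are the deals in
\[
W_t=\{(A,B)\in\cA_t\times\cB_t : A\cap B=\emptyset\}.
\]
If $t$ has length $r$ and $(A,B)\in W_t$, we call $t$ a \emph{run} on $(A,B)$. The protocol is a \emph{solution} if every run $t$ on every deal $(A,B)$ is informative and safe:
\begin{itemize}
\item[(I)] $A$ is the only member of $\cA_t$ disjoint from $B$, and $B$ is the only member of $\cB_t$ disjoint from $A$.
\item[(S)] For each $x\in A\cup B$, some deal in $W_t$ gives Cath the same cards and gives $x$ a different owner.
\end{itemize}
These are the two requirements of RCP($k;l$), written out using the definition of knowledge.

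\section{Lower Bound for RCP}

The first bound is immediate, and the argument is that of \cite{ck}.

\begin{theorem}\label{one}
In a solution to RCP($k;l$), both players speak in every run. In particular, no solution has just one announcement.
\end{theorem}

\begin{IEEEproof}
If Bill, say, is silent in a run $t$ on $(A,B)$, then $\cB_t$ contains every hand. More than one hand is disjoint from $A$ because $l\ge1$, so (I) fails.
\end{IEEEproof}

\section{A Generalization}

We now come to the main result.

\begin{theorem}\label{two}
If $l\ge k$, then RCP($k;l$) has no solution with two announcements.
\end{theorem}

\begin{IEEEproof}
Take a run of a supposed solution on a deal $(A,B)$. Both players speak, so by symmetry let Anne announce $\alpha$ and Bill reply. Whatever he replies, Anne's set of hands remains $\cA_\alpha$.

Let $B'$ consist of $k$ of Cath's cards. Anne may also announce $\alpha$ on the deal $(A,B')$. By (I) for that deal, $A$ is the only member of $\cA_\alpha$ disjoint from $B'$. It is then the only member disjoint from $C\supseteq B'$. So on the original deal Cath knows $A$, contrary to (S).
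\end{IEEEproof}

For $k\ge2$ we have $0<\ln k<k$, and so $2k^2/\ln k>k$. Thus Theorem~\ref{two} contains the two-announcement theorem of \cite{ck}, and both theorems of that paper are now proved.

\section{Longer Protocols}

\subsection{Deterministic protocols}

In the deterministic setting of \cite{ck}, and under the same hypothesis on $k$ and $l$, the limit of two announcements can be dropped. We let the protocol run on two overlapping hands, a device used in bounds for secret key exchange \cite{fpr,fw}. The closing estimate is essentially Lemma~3 of \cite{ck}, and we prove it again.

\begin{theorem}\label{det}
If $k\ge2$ and $l\ge 2k^2/\ln k$, then RCP($k;l$) has no deterministic solution with any number of announcements.
\end{theorem}

\begin{IEEEproof}
Suppose there is one, with $r$ announcements. Fix a hand $A$ and a card $x\in A$. For each hand $B$ disjoint from $A$, let $t(B)$ be the run on $(A,B)$. By (I), different hands $B$ give different runs. By (S), we can choose a hand $f(B)\in\cB_{t(B)}$ that contains $x$.

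For any hand $H$, even one that meets $A$, at most one sequence $t$ of length $r$ satisfies $A\in\cA_t$ and $H\in\cB_t$. Indeed, each announcement is determined by the earlier ones together with $A$ or $H$. So $f(B)$ determines $t(B)$, and hence $B$.

Thus $f$ maps the $\binom{k+l}{k}$ hands disjoint from $A$ injectively into the $\binom{2k+l-1}{k-1}$ hands containing $x$. This is impossible, because $1+y\le e^y$ gives
\begin{align*}
\frac{\binom{2k+l-1}{k-1}}{\binom{k+l}{k}}
&=\frac{k}{k+l}\prod_{i=1}^{k-1}\Bigl(1+\frac{k}{l+i}\Bigr)\\
&\le\frac{k}{l}\,e^{k^2/l}
\le\frac{\ln k}{2k}\sqrt{k}
=\frac{\ln\sqrt{k}}{\sqrt{k}}<1 .
\end{align*}
\end{IEEEproof}

\subsection{Arbitrary protocols}

Without determinism the map $f$ need not be injective, but we can still bound the length of a solution from below. For a family $\mathcal F$ of hands, let $\tau(\mathcal F)$ be the least size of a set of cards that meets every member of $\mathcal F$. Safety keeps the values of $\tau$ for the two players close together.

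\begin{lemma}\label{close}
In a solution, every initial segment $t$ of a run satisfies
\[
|\tau(\cA_t)-\tau(\cB_t)|\le k-1 .
\]
\end{lemma}

\begin{IEEEproof}
Let $T$ be a smallest set meeting every member of $\cA_t$. As $\cA_t$ is nonempty, we can pick $x\in T$. By minimality, some $A\in\cA_t$ has $A\cap T=\{x\}$.

Suppose that some $B\in\cB_t$ is disjoint from $T\cup A$. Then $(A,B)\in W_t$, and on this deal Cath holds all of $T\setminus\{x\}$. Every member of $\cA_t$ that avoids her cards must therefore contain $x$. Further announcements can only shrink $\cA_t$, so any run on $(A,B)$ that extends $t$ violates (S).

Hence $T\cup A$ meets every member of $\cB_t$, which gives $\tau(\cB_t)\le\tau(\cA_t)+k-1$. Exchanging the players gives the other inequality.
\end{IEEEproof}

\begin{theorem}\label{rounds}
If RCP($k;l$) has a solution with $r$ announcements, deterministic or not, then
\[
l\le (r-1)(k-1).
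\]
\end{theorem}

\begin{IEEEproof}
Fix a run on a deal $(A,B)$. Let $m_j$ be the larger of $\tau(\cA_t)$ and $\tau(\cB_t)$, where $t$ consists of its first $j$ announcements.

A set meets all hands exactly when it omits fewer than $k$ cards, so both values start at $k+l+1$. Each announcement leaves the listener's value unchanged. This gives $m_1\ge k+l+1$ and, by Lemma~\ref{close}, $m_{j+1}\ge m_j-(k-1)$.

At the end of the run, (I) shows that $B$ together with one card of $A$ meets every member of $\cA_t$. The same holds with the players exchanged, so $m_r\le k+1$. Therefore
\[
k+l+1-(r-1)(k-1)\le m_r\le k+1,
\]
which is the claim.
\end{IEEEproof}

The cases $r=1$ and $r=2$ give the one- and two-announcement bounds once more.

\section{Conclusion}

Two announcements cannot solve RCP($k;l$) for $l\ge k$, because Cath has enough cards to take Bill's place. For $k\ge2$, any solution needs at least $1+l/(k-1)$ announcements, and no deterministic solution exists once $l\ge 2k^2/\ln k$.

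We have not determined whether Theorem~\ref{det} extends to nondeterministic protocols, or whether some longer protocol solves an instance with $l\ge k$.

\end{document}
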